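# A Minimal ReLU Classifier with Growing Step Sizes: The Exact Range of Convergence and the Optimal Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Growing step sizes can accelerate gradient descent (GD) on the logistic loss, but it is unclear how much growth a ReLU network tolerates. Nguyen, Yadav, Mody and Schmidt (2026) train a two-neuron ReLU network on three points with $\eta_t=\kappa|w_t|$. They prove convergence from every initialization in an active cone for $\kappa\le1/4$, and leave $1/4<\kappa\le1/2$ open. We show that their theorem holds if and only if $\kappa\in(0,\kappa_*]\cup\{1/2\}$, where $\kappa_*=0.4320\ldots$ is a root of $4\kappa^3-10\kappa^2-8\kappa+5$. For every $\kappa$ in the gap, we construct trajectories that classify the data perfectly at every sixth step while their loss spikes grow exponentially. We also prove that no continuous rule $\eta_t=\phi_t(|w_t|)$ that converges throughout the cone can asymptotically beat the loss $5/(t\log t)$. The isolated value $\kappa=1/2$ attains this bound from every initialization.

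## 1 INTRODUCTION

Neural networks are often trained at step sizes for which the loss oscillates (Cohen et al., 2021), or spikes and then recovers in a *catapult* (Lewkowycz et al., 2020). For linear predictors on separable data, GD on the logistic loss recovers at every constant step size (Wu et al., 2023). For ReLU networks, a large step can also switch neurons off permanently.

Nguyen et al. (2026) study this tension for the network
$$f_{w,b,g}(x)=[wx+b]_++[-wx+b]_++g,\tag{1}$$
trained on the inputs $-1,0,1$ with labels $+1,-1,+1$. They show that steps $\eta_t\le|w_t|/2$ preserve the *active cone* $\mathcal C=\{|w|>|b|\}$. For $\eta_t=\kappa|w_t|$ with $\kappa\le1/4$, they prove that the loss is asymptotic to $5/(2\kappa t\log t)$ from every initialization in $\mathcal C$. Their experiments at $\kappa=1/2$ agree with this formula, and they pose its extension to $1/4<\kappa\le1/2$ as an open problem. We ask:

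> *Which weight-dependent step sizes train this network from every initialization in the active cone, and how fast can the best of them be?*

Our contributions are the following.

- **The exact range.** The schedule $\eta_t=\kappa|w_t|$ converges throughout $\mathcal C$ exactly when $\kappa\le\kappa_*=0.4320\ldots$ or $\kappa=1/2$ (Theorem 4.1). The set of successful multipliers is therefore not an interval.
- **Catapults that never end.** For $\kappa_*<\kappa<1/2$, we construct trajectories that stay in $\mathcal C$ and have exponentially growing loss spikes. Their loss falls below $\log2$ at every sixth step (Theorem 4.2).
- **A matching lower bound.** Every continuous rule $\eta_t=\phi_t(|w_t|)$ that converges from a dense set of initializations has loss at least $(5-o(1))/(t\log t)$ on each convergent trajectory (Theorem 5.2). Thus the best constant proved by Nguyen et al. can be improved from $10$ to $5$, and no further within this class.

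## 2 RELATED WORK

**Large steps for logistic regression.** Large constant steps and loss-adaptive steps accelerate GD on separable data (Wu et al., 2024; Zhang et al., 2025). Kale et al. (2026) obtain loss $\exp(-\Omega(t^{1/3}))$ from the origin with a schedule fixed in advance. Our lower bound comes from dying neurons, which have no counterpart in these linear models.

**Perceptron limits.** As a constant step size tends to infinity, rescaled GD becomes a batch perceptron (Tyurin, 2025). Musat and Boumal (2026) use this limit to reach any accuracy in a fixed number of steps. We borrow the idea of rescaling. Here the scale changes along a single trajectory, and the limit is set-valued on the decision boundaries. The threshold $\kappa_*$ is determined by the steps taken on those boundaries.

**Persistent instability.** Constant-step logistic regression can cycle on non-separable data (Meng et al., 2024). On separable data the unstable phase can be long, but it ends (Crawshaw and Liu, 2026; Wen et al., 2026). In our examples all effective features share a separating direction, yet the unstable phase lasts forever. The construction uses the crossing-path argument familiar from topological horseshoes (Kennedy and Yorke, 2001).

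**Implicit bias.** Our treatment of the final, stable phase combines the residual method of Soudry et al. (2018) with the smooth-potential and perturbed-subgradient arguments of Nguyen et al. (2026). The main new work is deciding whether that phase is reached.

## 3 PROBLEM SETUP

**Notation.** Let $\ell(z)=\log(1+e^{-z})$ and $\sigma(z)=1/(1+e^{-z})$, and set $\mathrm{ReLU}'(0)=0$. A prime denotes the value after one step. The positive constants $c,C$ may change between occurrences.

**Setup.** For $\theta=(w,b,g)$, the loss is $\mathcal L(\theta)=\ell(f_\theta(-1))+\ell(-f_\theta(0))+\ell(f_\theta(1))$. GD is $\theta_{t+1}=\theta_t-\eta_t\nabla\mathcal L(\theta_t)$ with $\eta_t>0$. A trajectory *converges* if $\mathcal L(\theta_t)\to0$, and *fails* otherwise.

Put $W=|w|$ and $\vartheta=(W,b,g)$. Nguyen et al. identify the three signed features
$$x_{\mathrm e}=(1,1,1),\qquad x_-=(0,0,-1),\qquad x_+=(0,-2,-1),$$
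whose max-margin vector is $\hat\vartheta=(2,0,-1)=2x_{\mathrm e}+2x_-+x_+$. We work in the feature basis:
$$\vartheta=Wx_{\mathrm e}+Px_++Mx_-,\qquad P=\frac{W-b}2,\qquad M=\frac{W+b}2-g.$$
Then $\mathcal C=\{0<P<W\}$, and $b>0$ means $P<W/2$. The margins of $x_{\mathrm e},x_-,x_+$ are
$$u=3W-3P-M,\qquad v^-=M+P-W,\qquad v^+=M+5P-3W.\tag{2}$$
Let $v=\min\{v^-,v^+\}=v^--2[b]_+$, and define the *residuals* $B=\sigma(-u)$ and $A=\sigma(-v)$. On $\mathcal C$ we have $u+v=2\min\{P,W-P\}>0$, so $A+B<1$.

**Lemma 3.1 (GD in the cone; Nguyen et al., 2026, Lemmas 3.2, 3.3, 4.1 and B.1).** *On $\mathcal C$, the loss is $2\ell(u)+\ell(v)$, and a step of size $\eta$ gives*
$$W'=W+2\eta B,\qquad (P',M')=\begin{cases}(P+\eta A,\ M),&b>0,\\ (P,\ M+\eta A),&b\le0.\end{cases}\tag{3}$$
*If $\eta\le W/2$, the new iterate lies in $\mathcal C$. The dead region $\{b\le-W\}$ is invariant, and $\mathcal L\ge\log\frac{27}4$ on it.*

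This is the only result that we import.

## 4 PROPORTIONAL STEP SIZES

In this section $\eta_t=\kappa|w_t|$. The polynomial $q(\kappa)=4\kappa^3-10\kappa^2-8\kappa+5$ decreases from $5$ to $-1$ on $[0,1/2]$. Let $\kappa_*=0.4320\ldots$ be its root there. We write
$$\lambda=1+2\kappa,\qquad \alpha=1-\frac\kappa3,\qquad \beta=1-2\kappa^2,\qquad \Lambda=\frac{\lambda}{\alpha\beta}.$$
Expanding the product gives
$$3(\lambda\alpha\beta-1)=\kappa\,q(\kappa).\tag{4}$$

### 4.1 The Exact Range of Convergence

**Theorem 4.1 (Exact range).** *GD with $\eta_t=\kappa|w_t|$ converges from every $\theta_0\in\mathcal C$ if and only if*
$$\kappa\in(0,\kappa_*]\cup\{1/2\}.$$
*For these $\kappa$ and every $\theta_0\in\mathcal C$, with $R_t=\log(2\kappa t\log t)$,*
$$(|w_t|,b_t,g_t)=(2R_t-\log3,\ 0,\ -R_t+\log3)+o(1),\qquad \mathcal L(\theta_t)=\frac{5+o(1)}{2\kappa t\log t}.$$

*Sketch.* Along a failing trajectory, $(P/W,M/W)$ approaches the orbits of a planar system with three kinds of moves (Appendix B). For $\kappa<\kappa_*$, that system has no two-sided infinite orbit. At $\kappa_*$ its only such orbit is a six-step cycle, and a lower-order drift in $b$ expels GD from it (Appendix D). For $\kappa_*<\kappa<1/2$, GD can follow the cycle forever (Appendix C).

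Following the cycle requires returning to $u=O(1)$. At $\kappa=1/2$, the leading changes in $u$ over two consecutive steps cancel, and $u$ is forced below $-\frac12\log W$. A quantity that is monotone up to summable errors then rules out failure (Appendix E). For $\kappa>1/2$, the first step can kill both neurons.

### 4.2 Recurrent Catapults

**Theorem 4.2 (Divergence inside the cone).** *Let $\kappa_*<\kappa<1/2$. There is a set of initializations in $\mathcal C$, of Hausdorff dimension at least two, from which GD stays in $\mathcal C$ and satisfies:*

*(a) $|w_t|=\Theta(\Lambda^{t/6})$;*

*(b) $\mathcal L(\theta_{6k+j})=\Theta(\Lambda^k)$ for $j\in\{1,3,4,5\}$;*

*(c) $\mathcal L(\theta_{6k})\to2\log\frac{6-2\kappa}{5-2\kappa}<\log2$.*

*Moreover, there are $c>0$ and a compact segment in $\mathcal C$ such that, for every large $k$, some initialization on the segment has $\mathcal L(\theta_{6k+2})\le\exp(-c\Lambda^k)$.*

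Loss below $\log2$ implies perfect classification. For gradient flow on homogeneous networks it also implies convergence (Lyu and Li, 2020). These trajectories pass that threshold infinitely often and still fail. Table 1 shows the cycle they follow.

| $t\bmod6$ | $(P/W,\ M/W)$ | $u/W$ | $v/W$ | Leading effect of the step |
|---|---|---|---|---|
| 0 | $(0.936,\ 0.192)$ | $0$ | $0.128$ | $W\to W/\alpha$ |
| 1 | $(0.796,\ 0.163)$ | $0.450$ | $-0.041$ | $M\to M+\kappa W$ |
| 2 | $(0.796,\ 0.613)$ | $0$ | $0.409$ | $W\to W/\beta$ |
| 3 | $(0.473,\ 0.365)$ | $1.215$ | $-0.268$ | $P\to P+\kappa W$ |
| 4 | $(0.923,\ 0.365)$ | $-0.135$ | $0.288$ | $W\to\lambda W$ |
| 5 | $(0.486,\ 0.192)$ | $1.350$ | $-0.378$ | $P\to P+\kappa W$ |

*Table 1: The limiting cycle for $\kappa=0.45$, where $\Lambda\approx3.757$.*

## 5 A LOWER BOUND FOR WEIGHT-DEPENDENT RULES

We first describe every convergent trajectory whose steps are at most $|w_t|/2$, however those steps are chosen.

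**Theorem 5.1 (Exact asymptotics for general steps).** *Let $\theta_0\in\mathcal C$, $0<\eta_t\le|w_t|/2$ and $S_t=\sum_{s<t}\eta_s$. If GD converges, then $S_t\to\infty$ and*
$$\vartheta_t=\hat\vartheta\log S_t+(-\log3,\,0,\,\log3)+o(1),\qquad \mathcal L(\theta_t)=\frac{5+o(1)}{S_t}.\tag{5}$$
*Furthermore, $S_t\le(1+o(1))\,t\log t$. If $\eta_t=\kappa|w_t|$, then $S_t\sim2\kappa t\log t$.*

A rule that sees only the time and the current weight cannot safely exceed $|w_t|/2$, even once and even after a long warm-up.

**Theorem 5.2 (Optimal rate).** *Let $\eta_t=\phi_t(|w_t|)$ for continuous functions $\phi_t:(0,\infty)\to(0,\infty)$. If GD converges from a dense subset of $\mathcal C$, then $\phi_t(W)\le W/2$ for all $t$ and $W$. Every convergent trajectory started in $\mathcal C$ then satisfies*
$$\liminf_{t\to\infty}\ t\log t\cdot\mathcal L(\theta_t)\ge5.$$
*The rule $\phi_t(W)=W/2$ attains the limit $5$ from every $\theta_0\in\mathcal C$.*

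**Remark 5.3 (Rules that see the margins).** The restriction on the rule is needed. With $\Psi$ and $c_0$ from Lemma A.2, use $\eta_t=|w_t|/2$ until $\Psi_t\le c_0$, and $\eta_t=c_0/\Psi_t$ afterwards. By that lemma and Theorem 4.1, the loss eventually decays geometrically from every initialization in $\mathcal C$.

## 6 CONCLUSION

We determined the full range of the adaptive-step theorem of Nguyen et al. (2026), and the best rate available to continuous rules based on time and the current weight. Keeping the neurons active does not guarantee convergence. Reducing a globally convergent multiplier can destroy global convergence.

**Limitations and future work.** The diverging trajectories are obtained by tuning one coordinate of a large initialization. We do not determine whether the failing set has Lebesgue measure zero for $\kappa_*<\kappa<1/2$. Our rates are asymptotic for each fixed initialization. All results concern the symmetric model (1), and the case of independent input weights remains open.

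## References

- J. Cohen, S. Kaur, Y. Li, J. Z. Kolter, A. Talwalkar (2021). Gradient descent on neural networks typically occurs at the edge of stability. *ICLR*.
- M. Crawshaw, M. Liu (2026). Tight bounds for logistic regression with large stepsize gradient descent in low dimension. *COLT*.
- S. Kale, P. Manupriya, P. Marion, F. Bach, A. Raj (2026). Exponential convergence of (stochastic) gradient descent for separable logistic regression. arXiv:2602.18946.
- J. Kennedy, J. A. Yorke (2001). Topological horseshoes. *Trans. Amer. Math. Soc.* 353.
- A. Lewkowycz, Y. Bahri, E. Dyer, J. Sohl-Dickstein, G. Gur-Ari (2020). The large learning rate phase of deep learning: the catapult mechanism. arXiv:2003.02218.
- K. Lyu, J. Li (2020). Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*.
- S. Y. Meng, A. Orvieto, D. Y. Cao, C. De Sa (2024). Gradient descent on logistic regression with non-separable data and large step sizes. arXiv:2406.05033.
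- A.-A. Musat, N. Boumal (2026). Gradient descent reaches arbitrary accuracy in a fixed number of large steps on multiclass logistic regression. arXiv:2610.26748.
- Q. Nguyen, R. Yadav, P. Mody, M. Schmidt (2026). A minimal ReLU classifier on non-linearly separable data: convergence and implicit bias at and beyond the edge of stability. arXiv:2610.23007.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar, N. Srebro (2018). The implicit bias of gradient descent on separable data. *JMLR* 19.
- A. Tyurin (2025). From logistic regression to the perceptron algorithm: exploring gradient descent with large step sizes. arXiv:2412.08424.
- H. Wen, K. Wen, J. Teng (2026). Tight transition time bounds for separable logistic regression at the edge of stability. arXiv:2610.01459.
- J. Wu, V. Braverman, J. D. Lee (2023). Implicit bias of gradient descent for logistic regression at the edge of stability. *NeurIPS*.
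- J. Wu, P. L. Bartlett, M. Telgarsky, B. Yu (2024). Large stepsize gradient descent for logistic loss: non-monotonicity of the loss improves optimization efficiency. *COLT*.
- R. Zhang, J. Wu, P. L. Bartlett (2025). Gradient descent converges arbitrarily fast for logistic regression via large and adaptive stepsizes. *ICML*.

---

## A PROOFS FOR THE STABLE PHASE AND THE LOWER BOUND

By (2) and (3), one step changes $(u,v^-,v^+)$ by
$$\begin{aligned}&\eta\,(6B-A,\ A-2B,\ A-6B)&&\text{if }b\le0,\\ &\eta\,(6B-3A,\ A-2B,\ 5A-6B)&&\text{if }b>0.\end{aligned}\tag{6}$$

**Lemma A.1 (Coordinate bounds).** *Let $\theta_0\in\mathcal C$ and $\eta_t\le\kappa W_t$ with $\kappa\le1/2$. Then $P_t\le\max\{P_0,(\frac12+\kappa)W_t\}$ and $M_0\le M_t\le W_t+\max\{1,M_0-W_0\}$.*

*Proof.* The coordinate $P$ changes only when $P<W/2$, and then by at most $\kappa W$. Since $W$ and $M$ are non-decreasing, only the upper bound on $M$ remains.

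If $b>0$, then $M-W$ decreases. If $b\le0$ and $M\ge W$, then $v-u=2M+4P-4W\ge0$. Hence $A\le B$, and $M-W$ again decreases. If $b\le0$ and $M<W$, put $y=M-W/2<W/2$. Then $v\ge y$, so
$$M'-W'\le y-\tfrac W2+\tfrac W2\sigma(-y)=y-\tfrac W2\sigma(y)\le y\,\sigma(-y)\le1.\qquad\square$$

**Lemma A.2 (Descent on both branches).** *Let $\Psi=4e^{-u}+e^{-v^-}+e^{-v^+}$, so that $\mathcal L\le\Psi$ on $\mathcal C$. There are absolute constants $c_0,c_1\in(0,1)$ with the following property. If $\theta\in\mathcal C$, $\Psi\le c_0$ and $\eta\Psi\le c_0$, then $\Psi'\le\Psi-c_1\eta\Psi^2$ and $\theta'\in\mathcal C$.*

*Proof.* Put $X=2e^{-u}$, $Y=e^{-v^-}$ and $Z=e^{-v^+}$. Then $2B=X+O(\Psi^2)$ and $A=\max\{Y,Z\}+O(\Psi^2)$. Expanding the exponentials with (6) gives
$$\Psi'=\Psi-\eta Q+O(\eta\Psi^3+\eta^2\Psi^3),$$
where
$$Q=\begin{cases}2X(3X-Y)+Y(Y-X)+Z(Y-3X),&Z\le Y,\\ 6X(X-Z)+Y(Z-X)+Z(5Z-3X),&Y<Z.\end{cases}$$
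The first expression is affine in $Z\in[0,Y]$, with endpoint values $6X^2-3XY+Y^2$ and $6X^2-6XY+2Y^2$. The second is affine in $Y\in[0,Z]$, with endpoint values $6X^2-9XZ+5Z^2$ and $6X^2-10XZ+6Z^2$.

All four forms are positive definite, so $Q\ge2c_1\Psi^2$ for some $c_1\in(0,1)$. A small $c_0$ absorbs the error term. Finally, $\Psi'<1$ makes all three new margins positive. This gives $\theta'\in\mathcal C$, because $2P=u+v^+$ and $2(W-P)=u+v^-$. $\square$

**Lemma A.3 (Trapping).** *Let $\theta_0\in\mathcal C$ and $\eta_t\le W_t/2$. If $W_t\to\infty$ and $\liminf W_t\Psi_t<c_0$, then $S_t\to\infty$ and (5) holds.*

*Proof.* *Step 1 (decay of $\Psi$).* We have $S_t\ge(W_t-W_0)/2\to\infty$. At some time, $W\ge1/c_1$ and $W\Psi\le c_0$. Then
$$W'\le W+\eta\Psi\le W(1+c_1\eta\Psi),\qquad \Psi'\le\Psi(1-c_1\eta\Psi).$$
Both conditions therefore persist, and $1/\Psi'\ge1/\Psi+c_1\eta$. Hence $\Psi_t=O(1/S_t)$.

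*Step 2 (effective step sizes).* Let $\tau_t=\eta_t/S_t$ for $t\ge1$. This sequence is bounded because $W_t\le W_0+2S_t$, so $\tau_t=\Theta(\log(S_{t+1}/S_t))$. Thus $\sum\tau_t=\infty$. Also $W_{t+1}-W_t=O(\tau_t)$, which gives $\eta_t\le W_t=O(\log S_t)$. Consequently
$$\varepsilon_t:=\tau_t^2+\tau_t/S_t=O(\eta_t\log S_t/S_t^2),$$
and $\sum\varepsilon_t<\infty$ by comparison with an integral.

*Step 3 (the remainder tends to zero).* Let $r_t=\vartheta_t-\hat\vartheta\log S_t-(-\log3,0,\log3)$ and
$$H(r)=2e^{-\langle r,x_{\mathrm e}\rangle}+3\max_\pm e^{-\langle r,x_\pm\rangle}+\langle r,\hat\vartheta\rangle-5.$$
This function is convex and $H(0)=0$. With $\psi(y)=e^{-y}-1+y$,
$$H(r)\ge2\psi(\langle r,x_{\mathrm e}\rangle)+2\psi(\langle r,x_-\rangle)+\psi(\langle r,x_+\rangle)>0\qquad(r\ne0).$$
Let $x=x_+$ if $b_t>0$, and $x=x_-$ otherwise. The vector $s_t=\hat\vartheta-S_t(2e^{-u_t}x_{\mathrm e}+e^{-v_t}x)$ is a subgradient of $H$ at $r_t$, and it is bounded by Step 1. By (3), $r_{t+1}=r_t-\tau_ts_t+O(\varepsilon_t)$. Therefore
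$$\|r_{t+1}\|^2\le\|r_t\|^2-2\tau_tH(r_t)+C\varepsilon_t(1+\|r_t\|^2).$$
Since $\sum\varepsilon_t<\infty$, the sequence $\|r_t\|$ is bounded and convergent, and $\sum\tau_tH(r_t)<\infty$. Thus $\liminf H(r_t)=0$, which forces $r_t\to0$. Finally, $S_te^{-u_t}\to1$ and $S_te^{-v_t}\to3$, so $S_t\mathcal L(\theta_t)\to5$. $\square$

**Proof of Theorem 5.1.** Convergence gives $W_t\ge u_t+v_t\to\infty$ and $A_t\to0$. The increments of $P$ are therefore $o(W)$, and they occur only when $P<W/2$. Hence $\limsup P_t/W_t\le1/2$. Lemma A.1 then gives $u_t\ge(\frac12-o(1))W_t$.

Suppose that $\liminf W_t\Psi_t\ge c_0$. Since $\Psi\le4e^{-u}+2e^{-v}$, eventually $A_t\ge c/W_t$, so $B_t=o(A_t)$. Summing (3) gives $W_t=o(P_t+M_t)$, contrary to Lemma A.1. Thus Lemma A.3 applies and proves (5).

By (5), $W_t\sim2\log S_t$, and hence $S_{t+1}\sim S_t$. For $F(S)=S/\log S$, the mean value theorem gives
$$F(S_{t+1})-F(S_t)=(2+o(1))\,\eta_t/W_t.$$
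Summing and using $F^{-1}(y)\sim y\log y$ proves both claims about $S_t$. $\square$

**Proof of Theorem 5.2.** Suppose that $\phi_t(\bar W)>\bar W/2$. We find an open set of initializations that are in the dead region at time $t+1$.

For $t\ge1$, start at $(\bar W,b_0,g_0)$ with $b_0\in[-\bar W/2,0]$. Apply, for $s=0,\dots,t-1$, the continuous maps
$$(W,b,g)\mapsto\big(W+2\eta B,\ b+2\eta B,\ g+\eta(2B-\sigma(g))\big),\qquad\eta=\phi_s(W).$$
They agree with GD in $\mathcal C$ while $b\le0$, and they strictly increase $b$. As $g_0\to\infty$, we have $W_s\to\bar W$, $b_s-b_0\to0$ and $g_s\to\infty$ for all $s\le t$, uniformly in $b_0$.

For large $g_0$, the intermediate value theorem gives $b_0$ with $b_{t-1}+b_t=0$. Then $b_s<0$ for $s<t$, so these are GD iterates, and $b_t\to0^+$ as $g_0\to\infty$. For $t=0$, take $b_0=1/g_0$ instead.

In both cases $A_t\to1$ and $B_t\to0$, so
$$W_{t+1}+b_{t+1}\to\bar W-2\phi_t(\bar W)<0.$$
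Fix a large $g_0$. All the sign conditions are strict, so they hold on a neighborhood of the initialization. By Lemma 3.1, GD fails on this neighborhood, contradicting density.

Thus $\phi_t(W)\le W/2$, and Theorem 5.1 gives the lower bound. Attainment follows from Theorem 5.1 and Proposition E.1 below. $\square$

## B LIMIT ORBITS OF A FAILING TRAJECTORY

From now on, $\theta_0\in\mathcal C$ and $\eta_t=\kappa W_t$ with $\kappa\le1/2$. Then $W_t\to\infty$. Indeed, bounded $W_t$ would give $\sum B_t<\infty$ and hence $u_t\to\infty$, whereas $u_t\le3W_t-M_0$.

**Lemma B.1 (No stalling).** *Suppose that $\mathcal L(\theta_t)\to0$ and $\max\{u_t,v_t\}\ge cW_t$ along a sequence of times tending to infinity. Then GD converges.*

*Proof.* Pass to a subsequence on which the same margin, $u$ or $v$, is at least $cW$. Call the other margin $y$. By (6),
$$y'\ge y+\kappa W\sigma(-y)-o(1),$$
and all coordinates change by $o(W)$. The hypotheses therefore also hold one step later, with a smaller $c$. Since $e^y\sigma(-y)\ge1/2$ for $y\ge0$,
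$$e^{y'}\ge(1-o(1))(e^y+\kappa W/2).$$
Iterating a fixed number $n$ of times gives $\limsup W_{t+n}\Psi_{t+n}\le8/(n\kappa)$ along the subsequence. Take $n>8/(c_0\kappa)$ and apply Lemma A.3. $\square$

Define the normalized state and margins by
$$z=(p,m)=\Big(\frac PW,\frac MW\Big),\qquad h=m+3p,\qquad U=3-h,\qquad V=\min\{m+p-1,\ m+5p-3\}.$$
Thus $u=WU$ and $v=WV$. The update (3) becomes
$$z'=\frac{z+\kappa A\,(\mathbf 1\{b>0\},\mathbf 1\{b\le0\})}{1+2\kappa B}.\tag{7}$$
By Lemma A.1, all limit points of $z_t$ lie in $K=[0,\lambda/2]\times[0,1]$. On $K$, the condition $U\le0$ implies $p\ge2/3$ and $V=2(1-p)-U$. Hence $\max\{U,V\}>0$ on $K\setminus\{(1,0)\}$. The exceptional point belongs to $K$ only when $\kappa=1/2$.

Given times $t_k\to\infty$, a diagonal argument gives a subsequence along which $(z,A,B,\mathbf 1\{b>0\})_{t_k+j}$ converges for every $j\in\mathbb Z$. We call the two-sided sequence of limits a *limit orbit*.

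**Lemma B.2 (The three moves).** *In a limit orbit of a failing trajectory, every step from a point $z\ne(1,0)$ is one of the following moves.*

| Move | Requires | Result | Size |
|---|---|---|---|
| $\mathsf E$ | $h\ge3$ | $z/\rho$ | $1<\rho\le\lambda$, with $\rho=\lambda$ if $h>3$ |
| $\mathsf P$ | branch $b>0$, $\ p\le\frac12$, $\ V=m+5p-3\le0$ | $z+(a,0)$ | $0<a\le\kappa$, with $a=\kappa$ if $V<0$ |
| $\mathsf M$ | branch $b\le0$, $\ p\ge\frac12$, $\ V=m+p-1\le0$ | $z+(0,a)$ | $0<a\le\kappa$, with $a=\kappa$ if $V<0$ |

*If $\kappa<1/2$, then $\rho-1$ and $a$ are bounded away from zero.*

*Proof.* A positive normalized margin has limiting residual $0$, and a negative one has limiting residual $1$. Since $\max\{U,V\}>0$, one of $A,B$ vanishes. By Lemma B.1 the other does not, so its normalized margin is nonpositive. Equation (7) gives the table.

For $\kappa<1/2$, this applies at every limit point of the trajectory. Hence $\liminf(A_t+B_t)>0$. $\square$

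## C THE SIX-STEP CYCLE

Define the increasing affine contraction
$$T(m)=\frac\beta\lambda(\alpha m+\kappa),$$
and let $m_*$ be its fixed point. The smallest value of $m$ on $K\cap\{h\ge3\}$ is $\underline m=3-3\lambda/2$. Using $\lambda\underline m=3\beta-3/2$ and (4), we obtain
$$T(\underline m)-\underline m=\frac{3(1-\lambda\alpha\beta)}{2\lambda}=-\frac{\kappa q(\kappa)}{2\lambda}.\tag{8}$$
Thus $m_*-\underline m$ has the sign of $\kappa-\kappa_*$.

For $\kappa_*\le\kappa<1/2$, put
$$\begin{aligned}\zeta_0&=(1-m_*/3,\ m_*),&\zeta_1&=\alpha\zeta_0,&\zeta_2&=\zeta_1+(0,\kappa),\\ \zeta_3&=\beta\zeta_2,&\zeta_4&=\zeta_3+(\kappa,0),&\zeta_5&=\zeta_4/\lambda.\end{aligned}$$

**Lemma C.1 (Geometry of the cycle).** *These six points are distinct, and $\zeta_5+(\kappa,0)=\zeta_0$. They satisfy:*

- *$U=0<V$ at $\zeta_0,\zeta_2$; $\ U<0<V$ at $\zeta_4$; and $V<0<U$ at $\zeta_1,\zeta_3,\zeta_5$;*
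- *$1/2<p<1$ at $\zeta_0,\zeta_1,\zeta_2,\zeta_4$;*
- *$0<p\le1/2$ at $\zeta_3,\zeta_5$, with strict inequality if $\kappa>\kappa_*$.*

*Proof.* Since $\beta+\kappa=\lambda(1-\kappa)>1$, the successive values of $h$ are
$$3,\quad3\alpha,\quad3,\quad3\beta,\quad3\lambda(1-\kappa),\quad3(1-\kappa).$$
This gives the signs of $U$. It also gives distinctness, since $p(\zeta_2)=\alpha p(\zeta_0)$. The point $\zeta_5+(\kappa,0)$ has $h=3$ and $m=T(m_*)=m_*$, so it equals $\zeta_0$.

For $\kappa\ge0.4$ we have $3\alpha\beta\le1.768<\lambda$. Hence $T(\kappa/(2\alpha))<\kappa/(2\alpha)$, and so $\alpha m_*<\kappa/2$. At $\zeta_1$ it follows that
$$m+p=\alpha+\tfrac23\alpha m_*<1,\qquad p=\alpha-\tfrac13\alpha m_*>1-\kappa/2.$$
At $\zeta_2$ we have $m<3\kappa/2<p$. Thus $m<p$ at $\zeta_3$ and $\zeta_5$ as well.

By (8), $p(\zeta_0)\le\lambda/2$ and $\lambda\alpha\beta\le1$. Therefore $p(\zeta_3)=\alpha\beta p(\zeta_0)\le1/2$ and $p(\zeta_5)=p(\zeta_0)-\kappa\le1/2$, strictly if $\kappa>\kappa_*$. At both points $m+5p<3$. Finally, $\zeta_0,\zeta_2,\zeta_4$ lie in $K\cap\{U\le0\}$, where $p\ge2/3$ and $V>0$. $\square$

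The factors $1/\alpha$ and $1/\beta$ in the cycle equal $1+2\kappa B$ for the residuals
$$B_0^*=\frac1{6-2\kappa},\qquad B_2^*=\frac\kappa\beta,\qquad 0<B_0^*<\tfrac15<B_2^*<1.$$
Define $u_0^*>u_2^*$ by $\sigma(-u_i^*)=B_i^*$.

Suppose that GD iterates $z_j$ lie within a small fixed distance of $\zeta_j$, and that $b_j>0$ exactly for $j=3,5$. By Lemma C.1, every residual except $B_0$ and $B_2$ is exponentially close to $0$ or $1$. Write $\doteq$ for equality up to $O(e^{-cW})$. By (2) and (3), steps $0,1$ give
$$W_2\doteq W_1,\quad P_2=P_0,\quad M_2\doteq M_0+\kappa W_1,\quad u_2\doteq u_0+3(\alpha W_1-W_0).\tag{9}$$
Steps $2,\dots,5$ give
$$W_6\doteq\lambda W_3,\quad P_6\doteq P_2+\tfrac{\lambda^2-1}2W_3,\quad M_6\doteq M_2,\quad u_6\doteq u_2+3(\beta W_3-W_2).\tag{10}$$
Here we used $\kappa(1+\lambda)=(\lambda^2-1)/2=\lambda-\beta$.

**Proof of Theorem 4.2.** *Step 1 (two boxes).* Take $w>0$ and use the coordinates $(W,m,u)$. For $i\in\{0,2\}$, let
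$$N_i=\{W\ge R,\ \ |m-m(\zeta_i)|\le\delta,\ \ |u-u_i^*|\le\delta\}.$$
We choose $\delta$ small and then $R$ large. Implied constants below do not depend on $R$.

Both boxes lie in $\mathcal C$. By (7) and Lemma C.1, the normalized iterates stay within $O(\delta+1/R)$ of the cycle for two steps from $N_0$, and for four steps from $N_2$. No cycle point has $p=1/2$, so the sign of $b$ at each of these steps is fixed. The two-step map on $N_0$ and the four-step map on $N_2$ are therefore continuous, and they satisfy (9) and (10).

*Step 2 (crossing paths).* Say that a path *crosses* $N_i$ if it lies in $N_i$ and joins the two faces $u=u_i^*\pm\delta$. On $N_0$, equation (9) gives
$$u_2=6\kappa\alpha W_0(B_0-B_0^*)+O(1).$$
At the ends of a crossing path, these values have opposite signs and magnitude at least $c\delta R-O(1)$. Thus there is a closed subpath on which $u_2$ stays in $[u_2^*-\delta,u_2^*+\delta]$ and joins the endpoints of that interval.

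On this subpath, (9) gives $W_2=W_0/\alpha+O(1)$ and $m_2=\alpha m_0+\kappa+O(1/R)$. For large $R$,
$$|m_2-m(\zeta_2)|\le\alpha\delta+O(1/R)\le\delta.$$
The image of the subpath therefore crosses $N_2$.

On $N_2$, equation (10) gives $u_6=6\kappa\beta W_2(B_2-B_2^*)+O(1)$. Where $|u_6-u_0^*|\le\delta$, it also gives $W_6=\lambda W_2/\beta+O(1)$ and $m_6=(\beta/\lambda)m_2+O(1/R)$. Since $\beta/\lambda<1$, the same argument applies. Every path crossing $N_2$ has a closed subpath whose four-step image crosses $N_0$.

*Step 3 (an infinite trajectory).* Fix $W_0\ge R$ and $m_0$ with $|m_0-m_*|\le\delta$. Varying $u_0$ gives a segment that crosses $N_0$. Step 2 produces nested compact subsegments. Any point in their intersection has $\theta_{6k}\in N_0$ and $\theta_{6k+2}\in N_2$ for all $k$. The smooth map $(W,m)$ sends the set of such points onto a set containing a rectangle, so its Hausdorff dimension is at least two.

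Along these trajectories $W_{6k+6}=\Lambda W_{6k}+O(1)$. Hence $|\Lambda^{-k}W_{6k}-W_0|\le C$, which proves (a) for large $R$. The negative margins in Lemma C.1 give (b). Step 2 gives $B_{6k}\to B_0^*$, so $\mathcal L(\theta_{6k})\to-2\log(1-B_0^*)<2\log\frac54<\log2$. This proves (c).

*Step 4 (very small losses).* For each $k$, one of the nested subsegments has a $6k$-step image that crosses $N_0$. Take its endpoint with $u_{6k}=u_0^*-\delta$. By Steps 1 and 2, both margins at time $6k+2$ are at least $cW_{6k}$. The growth estimate of Step 3 holds up to time $6k$, so $W_{6k}\ge c\Lambda^k$. This proves the last claim. $\square$

## D CONVERGENCE UP TO THE THRESHOLD

**Lemma D.1 (Classification of limit orbits).** *If a trajectory fails and $\kappa\le\kappa_*$, then $\kappa=\kappa_*$. Every limit orbit is then the cycle $\zeta_0,\dots,\zeta_5$, with moves $\mathsf{EMEPEP}$, up to a time shift.*

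*Proof.* Fix a limit orbit. Subscripts in this proof refer to that orbit. The numerical estimates use $\kappa<0.44$.

*Step 1 (each $\mathsf M$ lies between two $\mathsf E$ moves).* The moves $\mathsf P$ and $\mathsf M$ increase $m+p$ by an amount bounded away from zero. So $\mathsf E$ occurs infinitely often in both time directions. Each $\mathsf E$ starts at $m\in[\underline m,1]$, where $\underline m>0$, and shrinks $m$ by a factor bounded away from $1$. Since $\mathsf P$ preserves $m$, the move $\mathsf M$ also occurs infinitely often in both directions.

An $\mathsf E$ move from $(p,m)$ ends at a point whose coordinates sum to
$$\frac{h-2p}{\rho}\ge\frac{3-\lambda}\lambda>1-\kappa.$$
Hence $m+p>1-\kappa$ throughout the orbit. Every $\mathsf P$ or $\mathsf M$ therefore ends with $m+p>1$: either $a=\kappa$, or the move starts at $V=0$, where $m+p\ge1$. It follows that $\mathsf M$ is preceded by $\mathsf E$. It ends with $p\ge1/2$ and $m+p>1$, so it is also followed by $\mathsf E$.

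*Step 2 (constraints on $\mathsf{EM}$).* Consider any block $z_0\xrightarrow{\mathsf E}z_1\xrightarrow{\mathsf M}z_2$. Since $h_2\ge3$, we have $h_1\ge3-\kappa$. Together with $m_1+p_1\le1$, this gives $p_1\ge1-\kappa/2>1/2$. Thus $\rho_0=p_0/p_1<\lambda$, which forces $h_0=3$. The two constraints at $z_1$ now give
$$2-2\kappa\le3-2p_0\le\rho_0\le1/\alpha.\tag{11}$$
In particular $(2-2\kappa)(3-\kappa)\le3$, so $\kappa>0.4$.

Also $m_2\le1-p_1+\kappa\le3\kappa/2$. Only $\mathsf M$ increases $m$, so $m<3/4$ throughout the orbit.

*Step 3 (the orbit splits into two-step blocks).* Since $h<3\lambda$ throughout, each $\mathsf E$ ends with $h<3$. It starts with $p>3/4>m$, so it ends with $m<p$ and $p>3/8$.

If $\mathsf P$ follows, it starts at $m+5p<6p\le3$ and has $a=\kappa$. It ends with $p>1/2$ and $m+p>1$, so the next move is $\mathsf E$. The orbit is therefore a concatenation of blocks $\mathsf{EM}$ and $\mathsf{EP}$. An $\mathsf{EP}$ block acts by
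$$p\mapsto p/\rho+\kappa,\qquad m\mapsto m/\rho,\qquad h\mapsto h/\rho+3\kappa,\qquad\text{with }\rho\ge2p>3/2.$$

*Step 4 (each $\mathsf{EM}$ ends on $h=3$).* If $h_2>3$, then Step 2 shows that the next block is $\mathsf{EP}$, with $\rho=\lambda$. That block must end at $h\ge3$, which requires $h_2\ge3\lambda(1-\kappa)>3.15$. But (11) gives
$$h_2\le\frac3{2-2\kappa}+\kappa<3.12.$$
Hence $h_2=3$, and
$$m_2=3-3p_0/\rho_0\le3-3\alpha p_0=\alpha m_0+\kappa.$$
Equality holds only if $\rho_0=1/\alpha$.

*Step 5 (the return map).* Let $(\tilde p,\tilde m)$ be the start of the next $\mathsf{EM}$ block, reached from $z_2$ after $n$ blocks $\mathsf{EP}$. By Step 2 it has $h=3$. An $\mathsf{EP}$ block that starts and ends on $h=3$ has $1/\rho=1-\kappa$.

If $n\le1$, then $p_2\le\lambda/(4-4\kappa)$, which follows from (11), gives
$$\tilde p\le(1-\kappa)p_2+\kappa\le\lambda/4+\kappa<0.91.$$
Then $3-2\tilde p>1.18>1/\alpha$, contrary to (11) for the new block. So $n\ge2$, and there are three cases.

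- If $n\ge3$, then $\tilde m/m_2<(2/3)^3<0.32<\beta/\lambda$.
- If $n=2$ and $h_4=3$, then $\tilde m/m_2=(1-\kappa)^2<\beta/\lambda$.
- If $n=2$ and $h_4>3$, then $\rho_4=\lambda$. The equation $h_6=3$ gives $1/\rho_2=\lambda(1-\kappa)-\kappa=\beta$. Thus $\tilde m/m_2=\beta/\lambda$.

Therefore $\tilde m\le T(m_0)$. Equality requires the moves $\mathsf{EMEPEP}$ with factors $1/\alpha$, $1/\beta$ and $\lambda$.

*Step 6 (conclusion).* Let $(\mu_i)_{i\in\mathbb Z}$ list the values of $m$ at the starts of the $\mathsf{EM}$ blocks. Iterating Step 5 from the past gives $\underline m\le\mu_i\le T^n(1)$ for every $n$. Hence $\underline m\le\mu_i\le m_*$. By (8), this is impossible for $\kappa<\kappa_*$. For $\kappa=\kappa_*$, it forces $\mu_i=m_*$ and equality in every return. The orbit is then the stated cycle. $\square$

**Proposition D.2.** *For $0<\kappa\le\kappa_*$, GD converges from every $\theta_0\in\mathcal C$.*

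*Proof.* Suppose that a trajectory fails. By Lemma D.1, $\kappa=\kappa_*$, and (4) gives $\Lambda=\lambda^2$. Every limit orbit is the cycle, and its six points are distinct. After a fixed time shift, we therefore have $z_{6k+j}\to\zeta_j$ for each $j$. The limiting moves also give
$$u_{6k}\to u_0^*,\qquad u_{6k+2}\to u_2^*,$$
and, for large $k$, $b_{6k+j}>0$ exactly for $j=3,5$.

Put $d=(u_0^*-u_2^*)/3>0$, and drop the offset $6k$ from the indices. Equations (9) and (10) give
$$\alpha W_7=\lambda W_3-d+o(1),\qquad\beta W_9=W_7+d+o(1).$$
Since $P_3=P_2$, $P_9=P_6$ and $b=W-2P$, equation (10) also gives
$$b_9-b_3=W_9-\lambda^2W_3+o(1)=-\frac d\beta\Big(\frac1\alpha-1\Big)+o(1).$$
Thus $b_{6k+3}\to-\infty$, contradicting $b_{6k+3}>0$. $\square$

## E CONVERGENCE AT THE ISOLATED VALUE

**Proposition E.1.** *For $\kappa=1/2$, GD converges from every $\theta_0\in\mathcal C$.*

*Proof.* Suppose that a trajectory fails. We show that $M_t\to\infty$, and then that $M_t$ is bounded.

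*Step 1 (both branches recur, and $M_t\to\infty$).* If $b_t\le0$ for all large $t$, then $P_t$ is eventually constant and $W_t\le2P_t$. This contradicts $W_t\to\infty$.

If $b_t>0$ for all large $t$, then $M_t$ is eventually constant. The bounds $u\ge3W/2-M$ and $v\le M-W/2$ give $B_t\to0$ and $A_t\to1$. By (7), $p_{t+1}-p_t\to1/2$, which is impossible.

So both branches occur infinitely often. If $M_t$ were bounded, then $W_tA_t\to0$ along the times with $b_t\le0$. This would force $v_t\to\infty$ along those times, although $v_t<M_t$. Hence $M_t\to\infty$.

*Step 2 (some limit orbit contains $\mathsf{EP}$).* Take a limit orbit based at times with $b_t\le0<b_{t+1}$. Then $p_0\ge1/2\ge p_1$. If $z_0=(1,0)$, equation (7) forces $B_0=1$, and hence $A_0=0$. This step is an $\mathsf E$ move with $\rho=2$. Otherwise the first move is $\mathsf E$ or $\mathsf M$, by Lemma B.2.

Suppose that it is $\mathsf M$. Then $p_0=p_1=1/2$, so $U\ge1/2$ at both points. Along the chosen times, (6) gives
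$$v_{t+1}\ge v_t+\tfrac12W_t\sigma(-v_t)-o(1),\qquad\text{where }v_t\ge M_t-W_t/2.$$
For large $W$ and $v\ge M-W/2$,
$$v+\tfrac12W\sigma(-v)\ge\begin{cases}\frac12\log W,&v\ge\frac12\log W,\\ \frac14\sqrt W-\log W,&-\log W\le v\le\frac12\log W,\\ M-\frac12,&v\le-\log W.\end{cases}$$
Thus $v_{t+1}\to\infty$, and Lemma B.1 contradicts failure. The first move is therefore $\mathsf E$. The second is $\mathsf P$, because it uses the branch $b>0$ and $h_1\le5/2$.

*Step 3 (the $\mathsf P$ move can be taken to start at $V<0$).* In any $\mathsf{EP}$ block, $\mathsf E$ takes $p\ge2/3$ to $p\le1/2$. It therefore multiplies $m$ by at most $3/4$.

Suppose that $V(z_1)=0$. Then $m_1=3-5p_1\ge1/2$ and $V(z_2)>0$. Another $\mathsf E$ follows, and it ends with $m_3\ge p_3/2>0$ and $h_3<3$.

If the next move were $\mathsf M$, then $m_3+p_3\le1$ would give $p_3\le2/3$. That move would end at
$$h_4\le1+2p_3+\tfrac12<3,\qquad p_4\ge\tfrac12,\qquad m_4+p_4>1.$$
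The last inequality holds both when $a=1/2$ and when $V(z_3)=0$. No move is available at such a point. So the next move is $\mathsf P$, and we have another $\mathsf{EP}$ block.

Each repetition shrinks $m$ by a factor of at least $4/3$, whereas starting $\mathsf P$ at $V=0$ requires $m\ge1/2$. We thus reach an $\mathsf{EP}$ block whose middle point has $V<0<U$ and $m\le3/4$.

*Step 4 (a two-step cancellation).* Return to the GD iterates, and consider large times with
$$b_t\le0<b_{t+1},\qquad u_t\le W_t/2,\qquad u_{t+1}\ge cW_t,\qquad v_{t+1}\le-cW_t.\tag{12}$$
Unsubscripted quantities refer to time $t$. By (3),
$$W_{t+2}\doteq W(1+B),\qquad P_{t+2}\doteq P+\tfrac12W(1+B),\qquad M_{t+2}=M+\tfrac12WA.$$
Consequently,
$$u_{t+2}\doteq u-\tfrac32W\sigma(u)-\tfrac12WA,\tag{13}$$
$$(W-P+M)_{t+2}\doteq(W-P+M)_t-\tfrac12W(1-A-B).\tag{14}$$

For large $W$ and $u\le W/2$, we have $u-\frac32W\sigma(u)\le-\frac23\log W$. This is immediate for $u\le-\frac23\log W$. On $[-\frac23\log W,0]$ the expression is at most $-\frac34W^{1/3}$, and on $[0,W/2]$ it is at most $-W/4$. Hence (13) implies $u_{t+2}\le-\frac12\log W_{t+2}$.

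The block found in Step 3 supplies arbitrarily large times satisfying (12), with $m_{t+2}\le3/4+o(1)$. The trajectory therefore visits
$$\mathcal G=\{u\le-\tfrac12\log W,\ \ M\le\tfrac45W\}$$
infinitely often.

*Step 5 (late visits to $\mathcal G$ repeat every two steps).* Let $t\to\infty$ through visits to $\mathcal G$. Then $p_t>11/15$, so $b_t<0$. Also $v_t>-u_t\to\infty$, so $B_t\to1$ and $A_t\to0$. Thus $p_{t+1}\le1/2+o(1)$ and $m_{t+1}\le2/5+o(1)$. Eventually,
$$u_{t+1}\ge W_{t+1},\qquad v_{t+1}\le-W_{t+1}/20.$$

Suppose that $b_{t+1}\le0$ at infinitely many of these visits. Along them, (3) and (6) give
$$v^-_{t+2}\doteq v_t+\tfrac12W(1-B+A)\to\infty,\qquad b_{t+2}\le o(1),\qquad u_{t+2}\ge W_{t+1}/2.$$
Since $v=v^--2[b]_+$, Lemma B.1 contradicts failure. So every sufficiently late visit has $b_{t+1}>0$ and satisfies (12) with $c=1/20$. Step 4 and $m_{t+2}\le2/5+o(1)$ then give $\theta_{t+2}\in\mathcal G$.

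*Step 6 (conclusion).* From some time on, (14) holds at every second step. Over each such pair $W$ grows by a factor of at least $3/2$, so the errors in (14) are summable. Since $A+B<1$, the quantity $W-P+M$ is bounded above along these times. But $W-P+M>M\to\infty$ by Step 1, a contradiction. $\square$

**Proof of Theorem 4.1.** Propositions D.2 and E.1 give convergence for $\kappa\in(0,\kappa_*]\cup\{1/2\}$. Theorem 5.1 gives the asymptotics, because $\log S_t=R_t+o(1)$. Theorem 4.2 gives failing trajectories for $\kappa_*<\kappa<1/2$. For $\kappa>1/2$, the case $t=0$ in the proof of Theorem 5.2 gives an open set of initializations that enter the dead region in one step. $\square$
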